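# Label Smoothing Overfits Without Label Noise: Minimum Variance Features in Wide Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Label smoothing makes linear classifiers rely on the minimum variance features of their data. We study this bias in infinitely wide GELU networks of any depth, trained to convergence by gradient flow in the kernel regime. If an input coordinate has zero within-class variance and amplitude $\gamma$, label smoothing learns it and ignores the other coordinates after $\mathrm{polylog}(1/\gamma)$ samples, while cross-entropy keeps a large margin feature. Our main result concerns data with no such coordinate. For **every** bounded, compactly supported input density, in every dimension, there is a noiseless labeling by a halfspace or a slab on which label smoothing is **inconsistent**, however small the smoothing parameter. Cross-entropy learns the same problem at rate $\tilde O(1/n)$. Finally, an arbitrarily rare, correctly labeled, low variance subpopulation can reduce label smoothing to chance on linearly separable data, while cross-entropy attains zero error.

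## 1 Introduction

Label smoothing (Szegedy et al., 2016) looks like a small change to the cross-entropy loss, but it alters what it means to fit the data. Cross-entropy asks each training logit to be large. Label smoothing asks all logits in a class to take one value.

Chidambaram & Ge (2025) proved that this makes linear models select minimum variance features. For nonlinear models they bounded the loss in terms of the output variance, and they noted that identifying the learned features would require analyzing the training algorithm. Their experiments associate low variance with better test error on standard benchmarks, and with worse test error when a spurious correlation is broken at test time.

Two questions remain. Does the bias survive in a network that can approximate every continuous function? And what does such a network do when it must produce zero variance outputs from data that has no zero variance feature? One might expect it to cope easily when the labels are clean and the test distribution is unchanged. We show that it can fail to learn at all sample sizes along an unbounded sequence.

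### 1.1 Main Contributions

Our results support the following conclusion.

> *In wide networks with an analytic kernel, label smoothing finds a zero variance coordinate however faint it is. When there is none, fitting the smoothed labels can destroy generalization on problems that cross-entropy learns easily.*

Section 3.1 extends the separation of Chidambaram & Ge to networks of every depth. Section 3.2 proves the main result, inconsistency without label noise under every bounded, compactly supported density. Section 3.3 shows that the error can approach $1/2$ even when the classes are linearly separable with a margin.

The main new tool is a bound on polynomial interpolation that holds simultaneously for all subsets of a random sample (Lemma A.3). It converts numerical instability into a constant probability of misclassification.

### 1.2 Related Work

**Label Smoothing.** Müller et al. (2019) observed that smoothing tightens class clusters. Beck et al. (2026) relate logit regularization to Fisher's discriminant. Their theorems, like the feature selection theorems of Chidambaram & Ge, are for linear classifiers. The smoothed loss is also an expected loss under random label flips, which can defeat linear classifiers (Long & Servedio, 2010). Our model class is universal, and it fits every training label.

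**Comparing Losses.** Several results suggest that the loss matters little in overparameterized models. Interpolation and margin maximization coincide in sufficiently high dimension (Muthukumar et al., 2021; Hsu et al., 2021). With unconstrained features, smoothing and cross-entropy have the same optimal geometry (Zhou et al., 2022).

**Kernel Interpolation.** Inconsistency in fixed dimension is known for squared error with noisy labels (Rakhlin & Zhai, 2019; Buchholz, 2022; Beaglehole et al., 2023; Haas et al., 2023). Belkin et al. (2018) show that label noise forces Gaussian kernel classifiers to have rapidly growing norms.

**Runge's Phenomenon.** The instability behind our main theorem goes back to Runge (1901), and Platte & Driscoll (2005) studied it for Gaussian kernels. Platte et al. (2011) proved that exponential accuracy at equispaced nodes forces exponential ill-conditioning. Adcock et al. (2019) treat more general nodes. We use their idea of testing a method on polynomials that are small at the nodes and large near the edge of the domain.

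## 2 Preliminaries

**Notation.** The sample $(x_i,y_i)_{i\le n}$ is drawn i.i.d. from a distribution $\pi$ on $\mathbb R^d\times\{\pm1\}$, and $(X,Y)$ is an independent draw. We write $\mathrm{err}(f)=\pi(Yf(X)\le0)$. All inputs lie in the interior of a fixed closed ball $B$, and $|E|$ denotes Lebesgue measure. Positive constants $c,C$ may change between lines and never depend on $n$. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$.

**Wide networks.** Let $\varphi(u)=u\Phi(u)$ be the GELU activation, where $\Phi$ is the standard normal distribution function. Set $\Sigma^0(x,x')=\Theta^0(x,x')=x\cdot x'+1$ and

$$\Sigma^\ell=\mathbb E[\varphi(u)\varphi(u')]+1,\qquad \Theta^\ell=\Sigma^\ell+\Theta^{\ell-1}\,\mathbb E[\varphi'(u)\varphi'(u')].$$

Here $(u,u')$ are the values at $(x,x')$ of a centered Gaussian process with covariance $\Sigma^{\ell-1}$. The neural tangent kernel of a network with $L\ge1$ hidden layers is $K=\Theta^L$. We write $\mathcal F$ for its reproducing kernel Hilbert space and $\|f\|$ for the norm in that space.

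At infinite width and with zero initial output, gradient flow on a loss $\ell$ is (Jacot et al., 2018)

$$\partial_t f_t=-\frac1n\sum_{i=1}^n y_i\,\ell'(y_if_t(x_i))\,K(\cdot,x_i),\qquad f_0=0.\tag{2.1}$$

The Gram matrix of distinct points is invertible, by Lemma A.4 below.

**Standard cross-entropy.** For $\ell_0(z)=\log(1+e^{-z})$, the flow converges in direction (Soudry et al., 2018; Lyu & Li, 2020) to

$$f_{\rm CE}=\operatorname{argmin}\{\|f\|:\ y_if(x_i)\ge1\text{ for all }i\}.$$

**Label smoothing.** For $\alpha\in(0,1)$ the loss is $\ell_\alpha(z)=(1-\frac\alpha2)\ell_0(z)+\frac\alpha2\ell_0(-z)$. It is strictly convex and coercive, with minimizer $z_\alpha=\log(2/\alpha-1)>0$. The training logits therefore converge to $z_\alpha y_i$. The flow stays in the span of the functions $K(\cdot,x_i)$, so it converges to $z_\alpha f_{\rm LS}$, where

$$f_{\rm LS}=\operatorname{argmin}\{\|f\|:\ f(x_i)=y_i\text{ for all }i\}.$$

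The resulting classifier does not depend on $\alpha$, and $f_{\rm LS}$ is linear in the labels. The square loss has the same limit.

## 3 Main Theoretical Results

Complete proofs are in Appendix A. Throughout this section, $K$ can be any kernel with the following two properties.

**Assumption 3.1.** There are a bounded, connected, open set $U\subset\mathbb C^d$ containing $B$ and a constant $C$ such that:

- **(a)** Every $f\in\mathcal F$ extends holomorphically from $B$ to $U$, with $\sup_U|f|\le C\|f\|$.
- **(b)** For every $J\ge1$ and every polynomial $p$ of degree at most $J$ with $\sup_B|p|\le1$, some $g\in\mathcal F$ has $\|g\|\le e^{CJ}$ and $\sup_U|g-p|\le e^{-J}$.

**Proposition 3.2.** *At every depth and on every ball $B$, the GELU kernel satisfies Assumption 3.1. Its space $\mathcal F$ also contains the linear functions.*

### 3.1 Data With a Zero Variance Feature

**Definition 3.3 (Two Feature Data).** Let $d\ge2$ and $X=(X_{\mathcal H},X_{\mathcal L})$. The high variance feature $X_{\mathcal H}$ has a bounded density supported in a ball $B_{\mathcal H}\subset\mathbb R^{d-1}$. The low variance feature $X_{\mathcal L}$ lies in $[-1,1]$. Both labels have positive probability, $B_{\mathcal H}\times[-1,1]\subset B$, and the coordinate $x_{\mathcal L}$ belongs to $\mathcal F$.

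In this subsection, constants do not depend on the amplitude $\gamma\in(0,1]$.

**Theorem 3.4.** *Suppose that $X_{\mathcal L}=\gamma Y$. Then w.h.p., for both $y\in\{\pm1\}$,*

$$\sup_{x_{\mathcal H}\in B_{\mathcal H}}|f_{\rm LS}(x_{\mathcal H},\gamma y)-y|\le\gamma^{-1}\exp(-c\,n^{1/(d-1)}).$$

*Suppose also that $Yq(X_{\mathcal H})\ge1$ almost surely for some polynomial $q$. Then there is $\gamma_0>0$ such that for $\gamma\le\gamma_0$, w.h.p., $y f_{\rm CE}(x_{\mathcal H},\pm\gamma)>0$ for all $(x_{\mathcal H},y)$ in the support of $(X_{\mathcal H},Y)$.*

The supremum includes values of $x_{\mathcal H}$ from the opposite class. If the sign of $X_{\mathcal L}$ is reversed at test time, label smoothing therefore has error one and cross-entropy has error zero.

**Proof Sketch.** The interpolant $x_{\mathcal L}/\gamma$ bounds the norm of $f_{\rm LS}$. The function $f_{\rm LS}(\cdot,\gamma y)-y$ is then a bounded analytic function with many random zeros, so it is small everywhere.

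The conclusion for label smoothing tolerates nonzero variance and weight decay.

**Proposition 3.5.** *Suppose that $\mathbb E(X_{\mathcal L}-\gamma Y)^2\le\beta\le\gamma^2$ with $\beta>0$, and let $f$ minimize $\mathbb E\,\ell_\alpha(Yf(X))+\beta\|f\|^2$. There are $C,\theta>0$, independent of $\beta$, such that for both $y$,*

$$\sup_{x_{\mathcal H}\in B_{\mathcal H}}|f(x_{\mathcal H},\gamma y)-z_\alpha y|\le C\beta^\theta/\gamma.$$

### 3.2 Data Without a Zero Variance Feature

From now on the training and test distributions agree. We first record that cross-entropy learns every polynomial decision boundary.

**Proposition 3.6.** *Suppose that $X$ has a bounded density and $Y=\operatorname{sign}q(X)$ for a nonzero polynomial $q$. With probability at least $1-C/n$,*

$$\mathrm{err}(f_{\rm CE})\le C(\log n)^{d+1}/n.$$

*If $Yq(X)\ge1$ almost surely, then $\mathrm{err}(f_{\rm CE})=0$ w.h.p.*

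A *slab* is a set $\{x:t<v\cdot x\le s\}$. Halfspaces and slabs are covered by Proposition 3.6, with $q$ of degree at most two.

**Theorem 3.7 (Main Result).** *Let $d\ge1$, and let $X$ have any bounded density supported in $B$. There are $c>0$ and a deterministic labeling, whose positive class is a halfspace or a slab, such that*

$$\limsup_{n\to\infty}\ \mathbb P\Big(Yf_{\rm LS}(X)\le-\exp(c\,n^{1/d})\Big)>0.$$

*The probability is over the sample and the test point. In particular, the expected test error does not tend to zero.*

Thus a loss introduced to prevent overconfidence makes errors with confidence tending to one. The proof gives a lower bound at every large $n$ when the labeling is drawn from a fixed distribution over halfspaces and slabs. Proposition 3.6 and Theorem 3.7 also hold for the Gaussian kernel (Remark A.5).

**Proof Sketch.** The prediction at a test point is a weighted sum of the training labels. Because the kernel is analytic, these weights reproduce polynomials of degree $cn^{1/d}$ almost exactly.

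Consider a cap of depth $h$ at an extreme point of the support. It contains $O(nh^{(d+1)/2})$ samples, so a polynomial of degree $O(n^{1/d}h^{(d+1)/(2d)})$ isolates any one of them. A Chebyshev polynomial magnifies the cap by a factor $\exp(cn^{1/d}h^{1/2})$. Since $(d+1)/(2d)>1/2$, magnification wins for small $h$. All weights in the inner half of the cap must then be exponentially smaller than the largest weight.

Lemma A.3 shows that a constant fraction of the weights are nearly as large as the largest. As a hyperplane sweeps through the data, the prediction in the cap therefore makes linearly many enormous jumps. For a constant fraction of hyperplanes, it is too large for the labels in the cap to affect its sign. One of the two constant labelings of the cap is then predicted incorrectly.

### 3.3 Low Variance Subpopulations

The error in Theorem 3.7 may be a small constant, and its classes may touch. We next obtain error near $1/2$ with separated classes.

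**Definition 3.8 (Low Variance Subpopulation).** Let $\pi_0$ be a labeled distribution with a bounded input density. Let $x_*$ be an interior point of $B$ outside the support of that density. Let $(\xi,Y')$ be a labeled pair in which $\xi$ has a bounded density on the unit ball and both labels have positive probability. For $p\in(0,1)$, the distribution $\pi_{p,\rho}$ draws from $\pi_0$ with probability $1-p$, and otherwise draws $(x_*+\rho\xi,Y')$. We call these components the *bulk* and the *cluster*.

**Theorem 3.9.** *For all $p,\epsilon\in(0,1)$ there is $\rho_0>0$ with the following property. For every fixed $\rho\in(0,\rho_0]$, w.h.p. over a sample from $\pi_{p,\rho}$, there is a set of inputs of $\pi_0$-probability at least $1-\epsilon$ on which the sign of $f_{\rm LS}$ is unchanged by every relabeling of the bulk samples.*

**Proof Sketch.** Write $f_{\rm LS}$ as the sum of the contributions of the bulk labels and the cluster labels. The first is at most $\exp(Cn^{1/d})$, with $C$ independent of $\rho$. The second must take two constant values within distance $2\rho$, which forces it to reach size $\rho^{-cn^{1/d}}$. Minimality of its norm forces comparable growth on most of $B$.

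**Corollary 3.10.** *Let $d\ge2$, and let $\pi_0$ have a bounded input density and two classes that are linearly separable with positive margin. For every $\epsilon>0$, there is a distribution with the same properties, within total variation distance $\epsilon$ of $\pi_0$, on which*

$$\limsup_{n\to\infty}\mathbb E\,\mathrm{err}(f_{\rm LS})\ge\tfrac12-\epsilon,\qquad\text{while}\qquad \mathrm{err}(f_{\rm CE})=0\ \text{ w.h.p.}$$

**Remark 3.11.** The activation matters. The space of the ReLU tangent kernel contains all smooth functions on $B$ (Bach, 2017; Bietti & Mairal, 2019). For separated classes it therefore contains the label itself. Then $\|f_{\rm LS}\|$ stays bounded, and label smoothing is consistent.

**Comparisons to existing results.** Chidambaram & Ge demonstrate harm empirically when a spurious correlation changes between training and testing. Theorem 3.7 and Corollary 3.10 require no such change. The kernel lower bounds in Section 1.2 use label noise and concern squared error, which does not control classification error from below. The numerical impossibility theorems concern worst-case conditioning in one variable. We know of no earlier inconsistency theorem for kernel classification by interpolation that covers noiseless labels, all dimensions, and all bounded, compactly supported densities.

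## 4 Conclusion

In wide GELU networks, the minimum variance bias of label smoothing persists at every depth, and it can turn a consistent learning method into an inconsistent one.

Our analysis takes the width to infinity first and fixes the input dimension. The inconsistency results concern training to convergence without weight decay. They do not cover tuned early stopping, Mixup, or networks whose kernel changes during training. We also leave open whether halfspaces alone suffice in Theorem 3.7.

## A Omitted Proofs

We write $D=n^{1/d}$. Powers of $n$ are $e^{o(D)}$, and we absorb them into exponentials for large $n$.

### A.1 Helper Lemmas

We use the Remez inequality of Brudnyi & Ganzburg (1973). If $Q\subset\mathbb R^d$ is a convex body, $E\subset Q$ has positive measure, and $\deg p\le J$, then

$$\sup_Q|p|\le\big(4d\,|Q|/|E|\big)^J\sup_E|p|.\tag{A.1}$$

We also use two elementary facts.

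- A polynomial of degree at most $J$ that is bounded by one on a fixed real cube has coefficients at most $C^J$. The same bound holds for its values on any fixed bounded complex set.
- Suppose $g$ is holomorphic and bounded by $M$ on a polydisc of radius $r$. By Cauchy's estimates, its Taylor coefficients of order $j$ are at most $Mr^{-j}$. On the concentric polydisc of radius $\rho\le r/2$, its Taylor polynomial $T$ of degree $J$ satisfies

$$|g-T|\le2M(\rho/r)^{J+1}.\tag{A.2}$$

**Lemma A.1.** *Let $x_1,\dots,x_n$ be i.i.d. in a convex body $Q$, with density at most $a/|Q|$. For every sufficiently small fixed $\delta>0$, w.h.p., all polynomials of degree at most $J=\lfloor\delta D\rfloor$ satisfy*

$$\sup_Q|p|\le(8da)^J\max_i|p(x_i)|.$$

*Proof.* For $p\ne0$, (A.1) shows that the set $\{|p|>(8da)^{-J}\sup_Q|p|\}$ has probability at least $1/2$. These sets form a class of VC dimension $O(J^d)=O(\delta^dn)$. By the $\epsilon$-net theorem (Haussler & Welzl, 1987), the sample meets all of them w.h.p. when $\delta$ is small. ∎

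The next lemma contains forms of two classical estimates (Vessella, 1999; Madych & Nelson, 1992).

**Lemma A.2.** *Fix a compact set $B'\subset U$, and consider holomorphic functions $g$ on $U$ with $|g|\le1$.*

1. *For every $\epsilon>0$ there are $C$ and $\theta\in(0,1)$ such that $\sup_{B'}|g|\le C(\sup_E|g|)^\theta$ whenever $E\subset B$ and $|E|\ge\epsilon$.*
2. *For an i.i.d. sample from a bounded density on $B$, w.h.p., every such $g$ that vanishes on the sample satisfies $\sup_{B'}|g|\le e^{-cD}$.*

*Proof.* Cover $B$ by $O(\eta^{-d})$ cubes of small side $\eta$. Around the center of each cube, the Taylor remainder of degree $J$ is at most $(C\eta)^J$ on the polydisc of radius $\eta$.

For part 1, some cube $Q$ has $|E\cap Q|\ge c\epsilon|Q|$. Applying (A.1) to the Taylor polynomial gives, on the corresponding polydisc,

$$|g|\le(C/\epsilon)^J\big(\sup_E|g|+(C\eta)^J\big).$$

Fix $\eta$ small in terms of $\epsilon$, and choose $J$ to balance the two terms. The right side is then at most a constant times a positive power of $\sup_E|g|$.

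For part 2, take the cube $Q$ of largest probability. Its conditional density is at most $a/|Q|$, with $a$ independent of $\eta$. It contains a constant fraction of the sample w.h.p. Apply Lemma A.1 to those points, with $J$ a small constant multiple of $D$. This gives $|g|\le(C\eta)^J\le e^{-J}$ on the polydisc, once $\eta$ is fixed small enough.

In both cases, Hadamard's three circles inequality along a finite chain of polydiscs transfers the bound to $B'$, at the cost of raising it to a fixed positive power. ∎

For a finite set $S$, a *Lagrange polynomial* for $x\in S$ is one that equals $1$ at $x$ and $0$ on the rest of $S$.

**Lemma A.3.** *Let $Q$ be a convex body and $N\ge1$. Let $x_1,\dots,x_n$ be i.i.d. with*

$$\mathbb P(x_i\in E)\le\frac Nn\,\frac{|E|}{|Q|}\qquad\text{for all measurable }E\subset Q.$$

*With probability at least $1-1/N$, the following holds for every set $S$ of $s\le N$ sample points in $Q$. Each point of $S$ has a Lagrange polynomial $q$ with*

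$$\deg q\le Cs^{1/d},\qquad \sup_Q|q|\le\exp\big(Cs^{1/d}\log(eN/s)\big).$$

*The constant depends only on $d$.*

*Proof.* **Step 1: one polynomial for each subset.** For each set $T$ of $t\ge1$ sample points, choose a polynomial $p_T$ that vanishes on $T$, has $\sup_Q|p_T|=1$, and has degree at most $J_t=\lceil dt^{1/d}\rceil$. Such a polynomial exists because $\binom{J_t+d}{d}>t$. Choose it measurably, using only the points of $T$.

By (A.1), the set $\{x\in Q:|p_T(x)|\le\eta^{J_t}\}$ has measure at most $4d\eta|Q|$. Fix $1\le u\le t\le N$. The probability that this set contains $u$ further sample points, for some $T\subset Q$ of size $t$, is at most

$$\binom nt\Big(\frac Nn\Big)^t\binom nu\Big(\frac{4d\eta N}n\Big)^u\le\Big(\frac{eN}t\Big)^t\Big(\frac{4de\eta N}u\Big)^u.$$

This equals $N^{-3}$ for

$$\eta=\frac{u}{4deN}\Big(\frac{eN}t\Big)^{-t/u}N^{-3/u}.$$

Since $t\log(eN/t)\ge\log N$, this choice has $\log(1/\eta)\le C(t/u)\log(eN/t)$. Take a union bound over $t$ and $u$. With probability at least $1-1/N$, for every such $T$ and $u$, fewer than $u$ sample points in $Q\setminus T$ violate

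$$|p_T(x)|\ge\exp\big(-Ct^{1/d}(t/u)\log(eN/t)\big).\tag{A.3}$$

The rest of the argument is deterministic.

**Step 2: isolating half of the points.** Split $S$ repeatedly into nearly equal halves until only singletons remain. The nodes at level $k\ge1$ of this tree are disjoint, and their sizes are within a factor two of $s/2^k$.

For a node $T$ of size $t$ at level $k$, apply (A.3) with $u=\lceil t/(4k^2)\rceil$. It has fewer than $t/(4k^2)$ exceptional points. The set $S'$ of points of $S$ that are exceptional for some node therefore has size less than $\sum_ks/(4k^2)<s/2$.

For $x\in S\setminus S'$, let $T_1,T_2,\dots$ be the siblings of the nodes on the path to $x$. They partition $S\setminus\{x\}$, so

$$q_x=\prod_k\frac{p_{T_k}}{p_{T_k}(x)}$$

is a Lagrange polynomial. Its degree is at most $C\sum_k(s/2^k)^{1/d}\le Cs^{1/d}$, and

$$\log\sup_Q|q_x|\le C\sum_kk^2(s/2^k)^{1/d}\big(k+\log(eN/s)\big)\le Cs^{1/d}\log(eN/s).$$

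**Step 3: the remaining points.** For $x\in S'$, recursively construct a Lagrange polynomial $q'$ for $x$ within $S'$. Then

$$q'-\sum_{z\in S\setminus S'}q'(z)\,q_z$$

is a Lagrange polynomial within $S$. Its degree is still at most $Cs^{1/d}$. The logarithm of its supremum exceeds that of $q'$ by at most $Cs^{1/d}\log(eN/s)$.

The set size at least halves at each stage, and $t\mapsto t^{1/d}\log(e^dN/t)$ is increasing on $(0,N]$. These increments therefore sum to at most $Cs^{1/d}\log(eN/s)$. ∎

**Lemma A.4.** *Suppose that $m$ points of $B$ have Lagrange polynomials of degree at most $J$, bounded by $e^J$ on $B$, where $e^J\ge2m$. Then any values in $[-1,1]$ at these points are interpolated by some $g\in\mathcal F$ with $\|g\|\le e^{CJ}$.*

*Proof.* Apply Assumption 3.1(b), with $3J$ in place of $J$, to approximate the $j$th Lagrange polynomial within $e^{-2J}$ by a function $g_j$ of norm at most $e^{CJ}$. The matrix $(g_j(x_i))$ is within $1/2$ of the identity in the $\ell_\infty$ operator norm. A combination of the $g_j$ with coefficients bounded by two therefore takes the required values. ∎

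### A.2 Proof of Proposition 3.2

**Analyticity.** Let $\phi_v$ be the centered normal density of variance $v$. Then

$$\varphi=\mathrm{ReLU}*\phi_1-\phi_1=\psi*\phi_{1/2},\qquad\text{where }\psi=\mathrm{ReLU}*\phi_{1/2}-\phi_{1/2}.$$

Each expectation in the kernel recursion can thus be written with $\psi$ or $\psi'$, after adding $I/2$ to the covariance matrix. The new covariance is positive definite, and $\psi,\psi'$ have polynomial growth. The expectation is therefore real analytic in the covariance. By induction, $K$ is real analytic.

For every multi-index $\kappa$ and $x\in B$, the reproducing property gives

$$|\partial^\kappa f(x)|\le\|f\|\,\big(\partial_x^\kappa\partial_{x'}^\kappa K(x,x)\big)^{1/2}\le C^{|\kappa|+1}\kappa!\,\|f\|.$$

This proves (a) on every sufficiently thin convex neighborhood $U$ of $B$.

**Reduction to one layer.** The function $\varphi'-1/2$ is odd, so $\mathbb E[\varphi'(u)\varphi'(u')]-1/4$ is a covariance kernel. The Schur product theorem gives $\Theta^\ell\succeq\Theta^{\ell-1}/4$. Hence $K\succeq c\Sigma^0$ and $K\succeq c\Sigma^1$.

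The first inequality puts the linear functions in $\mathcal F$. Write $\tilde x=(x,1)$, and let $w$ be standard Gaussian in $\mathbb R^{d+1}$. By the second inequality, $x\mapsto\mathbb E[a(w)\varphi(w\cdot\tilde x)]$ has norm at most $C\|a\|_{L^2}$.

Take $a$ to be the Hermite polynomial with multi-index $\kappa$, where $N=|\kappa|\ge2$ is even. Then $\|a\|_{L^2}\le\sqrt{N!}$. Put $v=2+x\cdot x$ and $t=1/v$. Gaussian integration by parts gives

$$\mathbb E[a(w)\varphi(w\cdot\tilde x)]=\tilde x^\kappa\big(\phi_v^{(N-2)}(0)-\phi_v^{(N)}(0)\big)=\pm\frac{(N-3)!!}{\sqrt{2\pi}}\,\tilde x^\kappa\, t^{(N-1)/2}\big(1+(N-1)t\big).$$

We have $(N-3)!!\ge C^{-N}\sqrt{N!}$. So for every polynomial $q$ of degree at most $N$, the function

$$q(x)\,t^{(N-1)/2}\big(1+(N-1)t\big)\tag{A.4}$$

has norm at most $C^N$ times the sum of the absolute coefficients of $q$.

**Approximating polynomials.** Let $p$ be as in (b), and increase $J$ by one if necessary to make it even. For an integer $m$, set $N=J+2m$ and

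$$\chi(t)=t^{-(J-1)/2}\big(1+(N-1)t\big)^{-1}.$$

This function is holomorphic for $|t-1/2|<1/2$. On each smaller concentric disc it is bounded by $C^J$, uniformly in $N$. If $U$ is thin enough, $t(U)$ lies in such a smaller disc.

Let $T$ be the Taylor polynomial of $\chi$ at $1/2$ of degree $m$. On $t(U)$ we have $|T-\chi|\le C^Je^{-cm}$ and $1/|\chi|\le N$. Take $q=p\,v^mT(1/v)$, which is a polynomial of degree at most $N$. Then (A.4) equals $pT/\chi$, which is within $NC^Je^{-cm}$ of $p$ on $U$. Choosing $m$ to be a large constant multiple of $J$ gives error at most $e^{-J}$ and norm at most $e^{CJ}$. ∎

### A.3 Proofs for Section 3.1

By Assumption 3.1(a), every $f\in\mathcal F$ is $C\|f\|$-Lipschitz on $B$.

**Proof of Theorem 3.4.** The function $x_{\mathcal L}/\gamma$ interpolates the labels, so $\|f_{\rm LS}\|\le C/\gamma$. Thus $f_{\rm LS}(\cdot,\gamma y)-y$ is bounded by $C/\gamma$ on a fixed complex neighborhood of $B_{\mathcal H}$. It vanishes at the samples of class $y$, of which there are at least $cn$ w.h.p. Lemma A.2(2), in dimension $d-1$, proves the first claim.

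For the second, approximate $2q$ within one by an element of $\mathcal F$. This gives $\|f_{\rm CE}\|\le C$, independently of $\gamma$. For any fixed $\eta>0$, w.h.p. every $(x_{\mathcal H},y)$ in the support is within $\eta$ of a sample of the same class. Hence $yf_{\rm CE}(x_{\mathcal H},\pm\gamma)\ge1-C(\eta+2\gamma)$, which is positive for small $\eta$ and $\gamma$. ∎

**Proof of Proposition 3.5.** Compare $f$ with $z_\alpha x_{\mathcal L}/\gamma$. Since $\ell_\alpha''\le1/4$,

$$\mathbb E\big[\ell_\alpha(Yf(X))-\ell_\alpha(z_\alpha)\big]+\beta\|f\|^2\le C\beta/\gamma^2.$$

In particular, $\|f\|\le C/\gamma$. By Markov's inequality, with probability at least $1/2$ given $Y=y$, the excess loss is at most $C\beta/\gamma^2$ and $|X_{\mathcal L}-\gamma y|\le C\sqrt\beta$.

The loss is strongly convex on bounded sublevel sets, and $f$ is $C/\gamma$-Lipschitz. On this event we therefore have $|f(X_{\mathcal H},\gamma y)-z_\alpha y|\le C\sqrt\beta/\gamma$. Because the density is bounded, this inequality holds on a subset of $B_{\mathcal H}$ of measure at least $c$. Lemma A.2(1) finishes the proof. ∎

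### A.4 Proofs for Section 3.2

**Proof of Proposition 3.6.** By (A.1) and a union bound, $\min_i|q(x_i)|\ge n^{-C}$ with probability at least $1-C/n$. Assumption 3.1(b), with $J$ a large multiple of $\log n$, then gives $\|f_{\rm CE}\|\le n^{C'}$.

We use the classical covering argument for analytic functions (Kolmogorov & Tikhomirov, 1959). Partition $B$ by finitely many small cubes, take Taylor polynomials of degree $O(\log n)$, and round their coefficients. This covers the ball of radius $n^{C'}$ in $\mathcal F$ to uniform accuracy $1/3$ by $\exp(O(\log^{d+1}n))$ functions.

The covering function $g$ closest to $f_{\rm CE}$ has $y_ig(x_i)>1/2$ for all $i$. Also, $Yf_{\rm CE}(X)\le0$ implies $Yg(X)\le1/2$. A fixed event of probability at least $\epsilon$ misses the sample with probability at most $e^{-n\epsilon}$. A union bound over the cover gives the stated rate.

If $Yq(X)\ge1$, then $\|f_{\rm CE}\|\le C$, and the Lipschitz argument in the proof of Theorem 3.4 gives zero error. ∎

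**Proof of Theorem 3.7.** Let $x_0$ be the test point. For a function $g$, let $Ig$ be the minimum norm interpolant of its values at $x_1,\dots,x_n$. There are weights $\nu_0=1,\nu_1,\dots,\nu_n$, depending only on the inputs, such that

$$g(x_0)-Ig(x_0)=\nu(g):=\sum_{i=0}^n\nu_i\,g(x_i).$$

Let $W=\max_i|\nu_i|\ge1$. Steps 1 to 3 hold w.h.p. over $x_0,\dots,x_n$.

**Step 1: the weights nearly annihilate polynomials.** For $g\in\mathcal F$, the function $g-Ig$ vanishes on the training sample and has norm at most $\|g\|$. Lemma A.2(2) gives $|\nu(g)|\le Ce^{-cD}\|g\|$.

By Assumption 3.1(b), a polynomial of degree at most $J$ with $\sup_B|p|\le1$ therefore satisfies

$$|\nu(p)|\le Ce^{CJ-cD}+(n+1)We^{-J}.$$

Take $J$ to be a small constant multiple of $D$. We obtain $c_0>0$ such that

$$|\nu(p)|\le e^{-c_0D}\,W\sup_B|p|\qquad\text{whenever }\deg p\le c_0D.\tag{A.5}$$

**Step 2: the weights in a cap are relatively small.** Let $Rv$ be a point of largest Euclidean norm in the support, where $v$ is a unit vector. For small $h>0$, the part of the support with $v\cdot x>R-h$ lies in a box $Q_h$. This box has one side of length $h$ and $d-1$ sides of length $2\sqrt{2Rh}$. Put $a=(d+1)/(2d)$. Until $h$ is fixed, constants do not depend on it.

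Apply Lemma A.3 to $x_0,\dots,x_n$ and $Q_h$, with $N=Cnh^{(d+1)/2}$. For large $C$, w.h.p. at most $N$ points lie in $Q_h$. Each such point $x_j$ has a Lagrange polynomial $q_j$ within this set, of degree at most $Ch^aD$ and bounded by $\exp(Ch^aD)$ on $Q_h$. By (A.1), applied in a fixed ball containing both $B$ and $Q_h$,

$$\sup_B|q_j|\le\exp\big(Ch^a\log(1/h)\,D\big).$$

Let $\lambda$ be the increasing affine map from $[-R,R-h]$ onto $[-1,1]$. Let $w(x)$ be the Chebyshev polynomial of degree $\lfloor\delta D\rfloor$, evaluated at $\lambda(v\cdot x)$. Fix $\delta\le c_0/2$, independently of $h$, so small that $\sup_B|w|\le e^{c_0D}$.

Set $s=R-h/2$. At sample points with $v\cdot x\le R-h$ we have $|w|\le1$. Where $v\cdot x>s$ we have $\lambda\ge1+h/(2R)$, so $w\ge\frac12\exp(c\sqrt h\,D)$.

For small $h$, the degree of $q_jw$ is at most $c_0D$. If $v\cdot x_j>s$, applying (A.5) to this product gives

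$$|\nu_j|\,w(x_j)\le(n+1)\,W\sup_B|q_j|.$$

Since $a>1/2$, we can fix $h$ so small that $Ch^a\log(1/h)\le c\sqrt h/2$. Thus, for some $c_1\in(0,c_0]$,

$$|\nu_j|\le e^{-c_1D}\,W\qquad\text{whenever }v\cdot x_j>s.\tag{A.6}$$

**Step 3: linearly many weights are large.** Let $S$ index the $\lfloor\epsilon n\rfloor$ largest absolute weights. Apply Lemma A.3 with $Q=B$ and $N=Cn$. Because that lemma holds for all subsets at once, it applies to $S$.

Let $q$ be the resulting Lagrange polynomial for the largest weight. For a sufficiently small constant $\epsilon$,

$$\deg q\le C\epsilon^{1/d}D\le c_0D,\qquad \sup_B|q|\le\exp\big(C\epsilon^{1/d}\log(1/\epsilon)D\big)\le e^{c_1D/4}.$$

Now (A.5) gives

$$W\le e^{c_1D/4}\Big(e^{-c_0D}W+n\min_{i\in S}|\nu_i|\Big).$$

For large $n$, it follows that

$$|\nu_i|\ge e^{-c_1D/2}\,W\qquad\text{for all }i\in S.\tag{A.7}$$

In particular, (A.6) shows that $v\cdot x_i\le s$ for all $i\in S$.

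**Step 4: sweeping a hyperplane.** Let $y_t$ be the labeling with positive class $\{v\cdot x>t\}$. Let $y_t'$ be the labeling with positive class $\{t<v\cdot x\le s\}$. Draw $t$ independently from the law of $v\cdot X$.

The projections $v\cdot x_i$ divide the line into $n+2$ gaps. The function $t\mapsto\nu(y_t)$ is constant on each gap, and it jumps by $2|\nu_i|$ in absolute value at $v\cdot x_i$. By (A.7), each $i\in S$ has an adjacent gap on which

$$|\nu(y_t)|\ge e^{-c_1D/2}\,W.\tag{A.8}$$

There are at least $\lfloor\epsilon n\rfloor/2$ such gaps, and all but at most one lie below $s$.

The probabilities of the gaps are distributed as uniform spacings, that is, as independent exponential variables divided by their sum. By the law of large numbers, w.h.p. at most $\epsilon n/4$ of them are smaller than $\epsilon/(8n)$. Hence, conditionally on such inputs, (A.8) and $t<s$ hold with probability at least $\epsilon^2/40$.

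**Step 5: one labeling is misclassified.** The event $v\cdot x_0>s$ has a fixed positive probability, because $Rv$ is in the support. On this event, $\nu_0=1$ and (A.6) imply $W\ge e^{c_1D}$. For $t$ as in Step 4,

$$|Iy_t(x_0)|\ge e^{-c_1D/2}W-1,\qquad |Iy_t(x_0)-Iy_t'(x_0)|\le2n\,e^{-c_1D}W.$$

The second bound holds because the two labelings differ only where $v\cdot x>s$.

For large $n$, the two predictions therefore have the same sign, and both have magnitude at least $e^{c_1D/4}$. But $y_t(x_0)=1$ and $y_t'(x_0)=-1$, so one prediction is wrong.

Choose between $y_t$ and $y_t'$ by a fair coin. For this random labeling, whose law does not depend on $n$, we have shown that

$$\mathbb P\big(Yf_{\rm LS}(X)\le-e^{c_1D/4}\big)\ge c$$

for all large $n$. The reverse Fatou lemma gives a fixed labeling for which the limit superior is positive. ∎

**Remark A.5 (Gaussian kernel).** For $K(x,x')=e^{-|x-x'|^2/2}$, the functions $x^\kappa e^{-|x|^2/2}/\sqrt{\kappa!}$ form an orthonormal basis of $\mathcal F$. Functions of norm one are entire and bounded by $e^{C|z|^2}$, so their Taylor remainders of degree $J$ are at most $J^{-cJ}$ on $B$ for large $J$. Lemma A.1 then gives $|\nu(g)|\le D^{-cD}\|g\|$.

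To approximate a polynomial $p$ of degree at most $J$ with $\sup_B|p|\le1$, multiply $p\,e^{-|x|^2/2}$ by the Taylor polynomial of $e^{|x|^2/2}$ of degree $CJ$. This gives error at most $J^{-J}$ and norm at most $J^{C'J}$.

Taking $J$ to be a small multiple of $D$ proves (A.5), which is the only step of Theorem 3.7 that uses the kernel. Taking $J$ of order $\log n/\log\log n$ gives the norm bound needed in Proposition 3.6.

### A.5 Proofs for Section 3.3

**Proof of Theorem 3.9.** No constant in this proof depends on $\rho$, which we choose last. Fix a closed polydisc $P\subset U$ centered at $x_*$, of radius $r\le1/2$, and assume $\rho\le r^2$. By (A.2), a holomorphic function bounded by $M$ on $P$ differs from its Taylor polynomial of degree $J$ by at most $M\rho^{J/2}$ on the cluster.

The *$J$-jet* of a function is its list of Taylor coefficients at $x_*$ of order at most $J$. Every $J$-jet with entries in $[-1,1]$ is realized by some $g\in\mathcal F$ with $\|g\|\le e^{CJ}$. To see this, approximate each monomial $(x-x_*)^\kappa$ within $e^{-C'J}$ on $U$. For large $C'$, Cauchy's estimates put the matrix of their jets within $1/2$ of the identity, and we invert it as in Lemma A.4.

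**Step 1: interpolation on the cluster.** By Lemma A.3 in the variable $\xi$, w.h.p. the cluster samples have Lagrange polynomials of degree at most $CD$. By (A.1), these are bounded by $\rho^{-CD}$ on $B$. Lemma A.4 then interpolates any values in $[-1,1]$ on the cluster with norm at most $\rho^{-C_1D}$.

Fix $J=\lceil4C_1D\rceil$. The Taylor remainder bound yields the following correction rule.

> (∗) If $u$ is holomorphic, is bounded by $M$ on $P$, and has zero $J$-jet, then some element of $\mathcal F$ of norm at most $M\rho^{C_1D}$ agrees with $u$ on the cluster samples.

**Step 2: interpolation on the bulk.** For each bulk sample $x_j$, take its Lagrange polynomial within the bulk from Lemma A.3, and multiply it by

$$\big(|x-x_*|^2/|x_j-x_*|^2\big)^J.$$

The bulk is a positive distance from $x_*$. The product therefore has degree at most $CD$, is bounded by $e^{CD}$ on $U$, and has zero $J$-jet. We modify it in three stages.

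1. Approximate it within $e^{-C'D}$ on $U$ by an element of $\mathcal F$ of norm $e^{O(D)}$.
2. Cancel the $J$-jet of this approximation. For large $C'$, the correction has norm at most $e^{-D}$.
3. Cancel the values on the cluster samples using (∗). For small $\rho$, this correction also has norm at most $e^{-D}$.

The resulting functions vanish on the cluster samples. On the bulk samples, their matrix of values is entrywise within $Ce^{-D}$ of the identity. Inverting this matrix shows that any values in $[-1,1]$ on the bulk, together with zeros on the cluster, are interpolated with norm at most $e^{C_2D}$.

By linearity, $f_{\rm LS}=f_{\rm b}+f_{\rm c}$. Here $f_{\rm b}$ is the minimum norm interpolant of the bulk labels with zeros on the cluster, and $f_{\rm c}$ is that of the cluster labels with zeros on the bulk. For every choice of bulk labels,

$$\sup_B|f_{\rm b}|\le Ce^{C_2D}.\tag{A.9}$$

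**Step 3: the norm of $f_{\rm c}$ is controlled by its local size.** Let $M=\sup_P|f_{\rm c}|$. Realize the $J$-jet of $f_{\rm c}$ by a function $g$ of norm at most $e^{CD}M$. Apply (∗) to $f_{\rm c}-g$ to correct the values of $g$ on the cluster. Then use Step 2 to cancel its values on the bulk.

The result interpolates the same data as $f_{\rm c}$. Minimality gives

$$\|f_{\rm c}\|\le e^{C_3D}M.\tag{A.10}$$

**Step 4: the local size is large.** Let $T$ be the Taylor polynomial of $f_{\rm c}$ of degree $J'=\lfloor\delta D\rfloor$, for a small constant $\delta$. At the positive cluster samples, $|T-1|\le M\rho^{J'/2}$. There are at least $cn$ such samples w.h.p.

Lemma A.1, in the variable $\xi$, gives $|T-1|\le C^{J'}M\rho^{J'/2}$ throughout the ball of radius $\rho$ around $x_*$. At a negative cluster sample, $f_{\rm c}=-1$. Hence $2\le(C^{J'}+1)M\rho^{J'/2}$, and for small $\rho$,

$$M\ge\rho^{-cD}.\tag{A.11}$$

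**Step 5: the cluster contribution dominates.** Let $E$ be the set of $x\in B$ at which $|f_{\rm c}(x)|$ is at most the right side of (A.9). Suppose that $E$ has $\pi_0$-probability greater than $\epsilon$. Then $|E|\ge c\epsilon$, so Lemma A.2(1) and (A.10) give

$$M\le C\,\big(e^{C_2D}\big)^\theta\big(e^{C_3D}M\big)^{1-\theta}.$$

Thus $M\le e^{C_4D}$, where $C_4$ depends on $\epsilon$ but not on $\rho$. For sufficiently small $\rho$, this contradicts (A.11).

So $E$ has probability at most $\epsilon$. Outside $E$, (A.9) gives $\operatorname{sign}f_{\rm LS}=\operatorname{sign}f_{\rm c}$ for every choice of bulk labels. ∎

**Proof of Corollary 3.10.** We may assume $\epsilon<1$. Choose $x_*$ in the interior of $B$, on a hyperplane that separates the classes with positive margin. Use orthonormal coordinates centered at $x_*$ in which the label under $\pi_0$ is the sign of the first coordinate.

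For small $\eta>0$, both linear functions $x^{(1)}\pm\eta x^{(2)}$ separate $\pi_0$ with positive margin. Let $\xi$ be uniform on

$$\big\{|\xi|\le1,\ \ |\xi^{(1)}|\le\eta/4,\ \ |\xi^{(2)}|\ge1/2\big\},$$

and consider the two labelings $Y'=\pm\operatorname{sign}\xi^{(2)}$. Take $p=\epsilon$, and take $\rho$ small enough for Theorem 3.9.

Both mixtures have bounded input densities and are within total variation distance $\epsilon$ of $\pi_0$. Each is separated with positive margin by the corresponding linear function. Proposition 3.6 therefore gives zero error for cross-entropy.

Couple the two samples so that their inputs agree. Reversing the cluster labels negates $f_{\rm c}$. By Step 5 above, w.h.p. the two label smoothing classifiers disagree on at least a $1-\epsilon$ fraction of the bulk, where the true labels agree. Their errors then sum to at least $(1-\epsilon)^2$. For one of the two distributions,

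$$\limsup_{n\to\infty}\mathbb E\,\mathrm{err}(f_{\rm LS})\ge\tfrac12(1-\epsilon)^2\ge\tfrac12-\epsilon.\qquad∎$$
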